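Claude

*Autonomous unpublished manuscript*

Article

# A Dimension-Free Oracle Inequality for Classification with Conditionally Independent, Non-Rare Binary Features

**Abstract:** The best screening statistic, model size and classifier for binary features change from one problem to the next. We show that a single rule can stand in for all of these choices. We assume that the features are independent given the class, that their probabilities are bounded away from 0 and 1, and that the two classes have comparable sample sizes. The benchmark is an oracle that knows the true parameters and applies, to $n$ observations, the best procedure that ignores the names of the features. Given $5m$ further observations per class, where $n^{2/3}\log^5n\le m\le n$, a polynomial-time rule attains the misclassification rate of this oracle up to $O\{(\log n)^{3/2}(n^2/m^3)^{1/10}\}$. There is no condition on the number of features, on sparsity or on signal strength. The exponent $2/3$ is optimal: with only $n^{2/3}/\log^2n$ further observations, the worst-case excess error of every rule is asymptotically at least the error of guessing the more likely class.

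**Keywords:** binary features; compound decision; feature screening; isotonic regression; oracle inequality; weighted mean squared deviation

## 1. Introduction

Classification of ultrahigh dimensional data commonly begins with marginal screening [1]. For binary features, the ranking can be based on the Chi-square statistic [2], on mutual information [3], or on the weighted mean squared deviation (WMSD) of Wang and Guan [4]. They proved that WMSD finds the relevant features when $\log p=o(n)$, all probabilities are bounded away from 0 and 1, and every signal exceeds a fixed constant. They chose the model size by a power-law heuristic and compared the resulting classifiers by experiment. Behind such comparisons lies a general question: is there one method that no other combination of statistic, model size and classifier can beat on any instance?

For Gaussian features, the effect of screening on prediction was studied in [5], and higher criticism thresholding attains the optimal phase diagram of a rare and weak model [6]. Nonparametric empirical Bayes classifiers [7,8] adapt to the distribution of the effects, and they are the closest methods to ours. The benchmark that the question calls for is the permutation invariant oracle of compound decision theory [9,10]. It has been matched in distribution estimation [11,12] and in the estimation of Gaussian and Poisson means [13]. For classifying strings over a large alphabet, about $n^{3/2}$ observations suffice to compete with such an oracle having $n$ [14]. We know of no published result that matches this oracle in misclassification rate for an unrestricted number of features.

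In this study, we answer the question in the multivariate Bernoulli model, which is the model simulated in [4]. We keep the assumption of [4] that all probabilities are bounded away from 0 and 1, and we remove both the signal condition and the condition on $p$. In the spirit of Hodges and Lehmann [15], the price of not knowing the instance is counted in additional observations. We prove that this price is $n^{2/3}$ up to logarithmic factors. Thus, a vanishing fraction of additional data is worth as much as the ideal choice of screening method, however large $p$ is.

The article proceeds as follows. Section 2.1 defines the oracle and states the two theorems. Section 2.2 constructs the rule, and Section 2.3 relates it to WMSD and to earlier techniques. Section 3 concludes. All proofs are in the Appendices.

## 2. Methodology

### 2.1. The Invariant Oracle

Given $Y=k\in\{0,1\}$, let the coordinates of $X\in\{0,1\}^p$ be independent with $P(X_j=1\mid Y=k)=\theta_{kj}$. Write $\theta_j=(\theta_{0j},\theta_{1j})$ and
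$$\Delta_j=\theta_{1j}-\theta_{0j},\qquad \beta_j=\operatorname{logit}\theta_{1j}-\operatorname{logit}\theta_{0j}.$$
The *base sample* consists of $n_k$ independent observations from class $k$, and $n=n_0+n_1$. A new observation belongs to class 1 with a given probability $\pi\in(0,1)$. The risk $R(\psi,\theta)$ of a possibly randomized rule $\psi$ is its probability of misclassifying this observation, averaged over the training data.

A rule is *invariant* if the law of its prediction is unchanged when the same permutation of the features is applied to the training data and to the new observation. The oracle risk is
$$R^*(\theta)=\inf\{R(\psi,\theta):\ \psi\text{ is invariant and is trained on the base sample}\}.\tag{1}$$
The infimum is taken separately for each $\theta$. With ties broken at random, it covers screening by WMSD, Chi-square, mutual information or any other marginal statistic, followed by naive Bayes, logistic regression or any other invariant classifier. The model size and all tuning parameters may be chosen with knowledge of $\theta$.

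**Theorem 1.** *Fix $0<\kappa<1/3$. There is a constant $C$, depending only on $\kappa$, with the following property. Assume $n\ge C$, $\min(n_0,n_1)\ge\kappa n$ and $n^{2/3}\log^5n\le m\le n$. The rule $\hat\psi$ of Section 2.2, which uses $5m$ additional observations from each class, satisfies*
$$R(\hat\psi,\theta)\le R^*(\theta)+C(\log n)^{3/2}\Big(\frac{n^2}{m^3}\Big)^{1/10}\tag{2}$$
*for every $p\ge1$ and every $\theta\in[\kappa,1-\kappa]^{2\times p}$.*

Note that $p$ does not appear in (2), and that the excess risk vanishes when $m/(n^{2/3}\log^5n)\to\infty$. The next theorem shows that the exponent $2/3$ cannot be lowered.

**Theorem 2.** *Fix $\kappa$ and $\pi$, and let $n\to\infty$ with $\min(n_0,n_1)\ge\kappa n$. Let $\psi_n$ be any rules, invariant or not, that use at most $n^{2/3}/\log^2n$ additional observations from each class. Then there are $p\le\exp(n^{1/3}\log^3n)$ and $\theta\in[1/3,2/3]^{2\times p}$, depending on $n$, such that*
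$$R(\psi_n,\theta)\ge R^*(\theta)+\min(\pi,1-\pi)-o(1).$$

The proofs are given in Appendices A and B, respectively.

### 2.2. Feature Weighting via Random Binning and Isotonic Regression

Put $L=\log n$, $r=L(mn)^{-1/5}$ and $g=\lfloor1/r\rfloor$. Split the additional data into five batches, each with $m$ observations per class. For feature $j$, we record pairs of counts of ones, with one entry for each class:

- $a_j$ in the base sample;
- $b_j$ in the base sample and batch 1;
- $s_j$ in the base sample and batches 1–2;
- $t_j$ in the base sample and batches 1–4.

A bar converts counts to frequencies, so that $\bar b=(b_0/(n_0+m),\,b_1/(n_1+m))$. Let $f_j$ and $f'_j$ be the frequency pairs in batches 3 and 4, and let $\tilde f_j$ be $f_j$ clipped to $[\kappa,1-\kappa]^2$. The conditional laws $P(a\mid b)$, $P(b\mid s)$ and $P(a\mid s)$ are products of hypergeometric laws and do not involve $\theta$.

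**Step 1: binning.** There is a *regular bin* for each possible value $c=(c_0,c_1)$ of $b$ that lies in $g\mathbb Z^2$. There is a *residual bin* for each possible value of $a$. Independently for each feature, a feature with $s_j=s$ is put in the regular bin $c$ or the residual bin $a$ with respective probabilities
$$\begin{aligned}K(c\mid s)&=(1-e^{-L^2})\,g^2\,P(b=c\mid s)\,I\{(s-c)/m\in[\kappa/2,1-\kappa/2]^2\},\\ K'(a\mid s)&=P(a\mid s)-\sum_cK(c\mid s)P(a\mid b=c).\end{aligned}\tag{3}$$
These numbers sum to one, and they are nonnegative by Lemma A1.

Let $M_c$ be the number of features in the regular bin $c$. The bin is *near* if $|\bar c_1-\bar c_0|\le r$, and *far* otherwise. It is *small* if $M_c\le n^{20}$, and *large* otherwise. A *line* is the set of near bins with a given value of $c_0+c_1$, ordered by $c_1$. There are $O(nr)$ lines.

**Step 2: weighting.** Features in residual bins and in large far bins receive weight $\hat w_j=0$. A feature in a small far bin receives
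$$\hat w_j=(\operatorname{logit}\tilde f_{1j}-\operatorname{logit}\tilde f_{0j})\,I(|f_{1j}-f_{0j}|\ge r/2).\tag{4}$$
For each nonempty near bin, put
$$U_c=\sum_{j\in c}\tilde f_{0j}(1-\tilde f_{0j}),\qquad z_c=U_c^{-1}\sum_{j\in c}(f'_{1j}-f'_{0j}).$$
All features in this bin receive a common weight $\hat w_c$, where
$$(\hat w_c)=\operatorname*{argmin}_{w\in\mathcal K}\ \sum_cM_c(z_c-w_c)^2.\tag{5}$$
The cone $\mathcal K$ is defined by two constraints. On the small bins of each line, $w_c$ is nondecreasing. On the large bins, $c\mapsto U_cw_c$ agrees with a member of a fixed linear space $\mathcal V$.

To define $\mathcal V$, write
$$Z(c)=\prod_{k=0,1}\binom{n_k+m}{c_k},\qquad B_\vartheta(c)=Z(c)\prod_{k=0,1}\vartheta_k^{c_k}(1-\vartheta_k)^{n_k+m-c_k}.$$
Then $\mathcal V$ is spanned by two kinds of functions on the near bins:

- $Z$ times the indicator of a line;
- $B_\vartheta$ times a polynomial of degree at most $\lceil L^2\rceil$, where $\vartheta\in(0,1)^2$ lies on the grid of mesh $1/\lceil\sqrt n\rceil$ and $|\vartheta_1-\vartheta_0|\le3r$.

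Hence $\dim\mathcal V=O(nrL^4)$.

**Step 3: validation.** Consider the score $\sum_j\hat w_jX_j$ and, for each possible $t$, the score $\sum_jI(t_j=t)X_j$. Among all threshold rules on these $O(n^2)$ scores, in either direction, let $\hat\psi$ minimize the error on batch 5, with classes 1 and 0 weighted by $\pi$ and $1-\pi$.

Problem (5) separates into weighted isotonic regressions and one linear least squares fit. The number of arithmetic operations is therefore polynomial in $n$ and linear in $p$.

### 2.3. The Relationships between WMSD, Empirical Bayes and the Proposed Rule

The population WMSD of feature $j$ is $\omega_j=\pi(1-\pi)\Delta_j^2$. Thus, both the division into near and far bins and the indicator in (4) are WMSD thresholds. The proposed rule differs from screening in its treatment of the features below the threshold. It pools them in bins and learns the weight of each bin from fresh data.

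Several ingredients have earlier sources. Orlitsky and Suresh [11] bounded the invariant oracle by a stronger one that knows the total probability of the symbols with each count. We use the same idea after replacing the counts by far fewer bins. The construction (3), which does this without losing any information in the base sample, was suggested by convolution theorems for discrete Gaussians [16]. Monotone empirical Bayes rules go back to [17]. Polynomial approximation of mixture kernels is standard [18], as is the use of nearly orthogonal perturbations in empirical Bayes lower bounds [19].

**Remark 1.** The dimension is removed by a dichotomy. Either one of the simple scores in Step 3 already classifies almost perfectly, or the total WMSD of each bin is at most $n^{O(1)}$ times the square root of its expected size. In the second case, Lemmas A4 and A6 show that the useful weights have about $nr$ degrees of freedom, whatever $p$ is. These can be learned from $m$ observations once $m$ exceeds $n^{2/3}$ by logarithmic factors.

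## 3. Conclusions

For conditionally independent binary features with probabilities bounded away from 0 and 1, and for comparable class sizes, one rule matches every invariant screening and classification procedure in every dimension. The number of additional observations that this requires is $n^{2/3}$ up to logarithmic factors.

Three directions remain open. First, rare features and dependent features are not covered. Second, the rule competes with models of every size but does not itself return a prescribed number of features, and the guarantee concerns misclassification rather than AUC. Last, this study is theoretical. The exponent $1/10$ and constants such as $n^{20}$ have not been optimized, and a practical version would need numerical evaluation.

## Appendix A. Proof of Theorem 1

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa$, and $n$ is large. The symbol $\nu$ denotes any quantity bounded by $C\exp(-L^2/C)$, so $\sqrt\nu$ and $n^{O(1)}\nu$ are again written $\nu$. We use Hoeffding's inequality for sampling with and without replacement [20]. The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products, and $H$ bounds total variation.

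Put $\eta=L(n^2/m^3)^{1/10}$. We must bound the excess risk by $C\eta\sqrt L$. The assumptions give
$$m^{-1/2}\le r\le\eta\le1,\qquad mr^2=L^4/\eta^2\ge L^5,\qquad nr^3=L\eta^2,\qquad nrL^4/m=L\eta^4.\tag{A1}$$

### Appendix A.1. Reduction to Group Sums

For a partition $\mathcal G$ of the features, let $R_{\mathcal G}$ be the Bayes risk, with $\theta$ known, based on the sums $(\sum_{j\in G}X_j)_{G\in\mathcal G}$.

**Lemma A1.** *The binning has the following properties.*

1. *$K'\ge0$.*
2. *If $\bar s\in[3\kappa/4,1-3\kappa/4]^2$, the probability of a residual bin given $s$ is at most $\nu$.*
3. *Feature $j$ falls in the regular bin $c$ with probability $q_j(c)=\gamma_jB_{\theta_j}(c)$, where $g^2/4\le\gamma_j\le g^2$.*
4. *If $\mathcal G$ is determined by the bins and refines them, then $R^*(\theta)\ge ER_{\mathcal G}$.*

**Proof.** A hypergeometric variable $V$ has the law of a sum of independent Bernoulli variables [21]. Hence $|Ee^{iuV}|\le\exp\{-(1-\cos u)\operatorname{Var}V\}$. If $\operatorname{Var}V\gtrsim m$, Fourier inversion modulo $g$ gives, for every integer $y$,
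$$|gP(V\equiv y\bmod g)-1|\le g\,e^{-m/(Cg^2)}\le g\,e^{-L^5/C}.\tag{A2}$$

Since $s\to b\to a$ is a Markov chain,
$$\sum_cK(c\mid s)P(a\mid b=c)\le(1-e^{-L^2})\,P(a\mid s)\,g^2P(b\in g\mathbb Z^2\mid a,s).$$
The left side vanishes unless $\kappa m/2\le s_k-a_k\le2m-\kappa m/2$ for both $k$. In that case, given $(a,s)$, the variables $b_k-a_k$ are independent and hypergeometric with variance $\gtrsim m$. So (A2) proves (1).

In (2), the variables $s_k-b_k$ have conditional variance $\gtrsim m$, so $g^2P(b\in g\mathbb Z^2\mid s)\ge1-\nu$. The indicator in (3) fails at $c=b$ with conditional probability at most $\nu$. This proves (2).

Statement (3) holds with $\gamma_j$ equal to $(1-e^{-L^2})g^2$ times the probability that both frequencies of feature $j$ in batch 2 lie in $[\kappa/2,1-\kappa/2]$.

For (4), we regenerate a base sample from the bins. For a feature in the regular bin $c$, draw counts from $P(a\mid b=c)$. For a feature in the residual bin $a$, take the counts $a$. Then draw a column uniformly among those with these counts, independently for each feature. By (3), the resulting sample $\tilde D$ has exactly the law of the base sample.

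If $\psi$ is invariant, then $x\mapsto P\{\psi(\tilde D,x)=1\mid\text{bins}\}$ is unchanged by permutations within bins. It is therefore a function of the sums over $\mathcal G$, and its conditional risk is at least $R_{\mathcal G}$. Taking expectations proves (4). ∎

**Lemma A2.** *Let $P$ and $P'$ be the laws of two sums of $M$ independent Bernoulli variables whose parameters are bounded away from 0 and 1 and differ by $\delta_1,\dots,\delta_M$. Then*
$$H^2(P,P')\lesssim M^{-1}\Big\{\Big(\sum_j\delta_j\Big)^2+\sum_j\delta_j^2\Big\}.$$

**Proof.** Interpolate the parameters linearly. At a point $x$ of this path, let $P_x$ be the law of the sum $T$, and take $\phi$ with $E\phi(T)^2\le1$. Put $A_j=\partial_jE\phi(T)$ and $A_{jl}=\partial_j\partial_lE\phi(T)$. Bessel's inequality for the standardized Bernoulli variables and their pairwise products gives
$$\sum_jA_j^2+\sum_{j<l}A_{jl}^2\lesssim1.$$
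If $T'$ omits the terms $j$ and $l$, then $A_j=E\{\phi(T'+1)-\phi(T')\}+x_lA_{jl}$. Hence $|A_j-A_l|\le|A_{jl}|$. The average $\bar A$ of the $A_j$ therefore satisfies
$$\bar A^2\lesssim\frac1M,\qquad\sum_j(A_j-\bar A)^2=\frac1M\sum_{j<l}(A_j-A_l)^2\lesssim\frac1M.$$
The derivative of $E\phi(T)$ along the path is $\bar A\sum_j\delta_j+\sum_j\delta_j(A_j-\bar A)$, and its square obeys the stated bound. The supremum of this square over $\phi$ is $\sum\dot P_x^2/P_x$, which is four times the squared speed of $\sqrt{P_x}$. Integrating along the path completes the proof. ∎

Define $T_w$ by $\operatorname{logit}T_w(x)=\operatorname{logit}x+w$. Put $\delta_j(w)=\theta_{1j}-T_w(\theta_{0j})$ and $v_j=\theta_{0j}(1-\theta_{0j})$. For bounded $w$, the number $\delta_j(w)$ has the sign of $\beta_j-w$, and
$$|\delta_j(w)|\asymp|\beta_j-w|,\qquad\delta_j(w)=\Delta_j-v_jw+O(w^2).\tag{A3}$$

**Lemma A3.** *Let $w^*,w\in\mathbb R^p$ be constant on the groups of $\mathcal G$, with $\max_j|w_j^*|\lesssim1$. Put $\delta_j=\delta_j(w_j^*)$ and*
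$$\mathcal E=\sum_{G\in\mathcal G}\frac{(\sum_{j\in G}\delta_j)^2+\sum_{j\in G}\delta_j^2}{|G|},\qquad\mathcal S=\|w^*\|^2,\qquad J=\mathcal E+\|w-w^*\|^2.$$
*Let $\rho(w)$ be the smallest risk of a threshold rule on $\langle w,X\rangle$. Then $\rho(w)\le R_{\mathcal G}+C\sqrt J$. Moreover, for some constant $C_1$, if $J\le\mathcal S/C_1$ then $\rho(w)\le e^{-\mathcal S/C_1}$.*

**Proof.** Let $P_0,P_1,P',P''$ be the laws of the group sums under the parameters $\theta_{0j}$, $\theta_{1j}$, $T_{w_j^*}(\theta_{0j})$ and $T_{w_j}(\theta_{0j})$. Lemma A2 gives $H^2(P_1,P')\lesssim\mathcal E$. A Bernoulli law is Lipschitz in its logit with respect to $H$, so $H^2(P',P'')\lesssim\|w-w^*\|^2$. Since $dP''/dP_0\propto e^{\langle w,X\rangle}$, a threshold rule is Bayes for $(P_0,P'')$. Its risk under $(P_0,P_1)$ is at most $R_{\mathcal G}+2H(P_1,P'')$, which proves the first claim.

Next, $d_j=\Delta_j-\delta_j$ satisfies $w_j^*d_j\gtrsim w_j^{*2}$ and $|d_j|\le|w_j^*|$. As $w$ is constant on groups, $|\langle w,\delta\rangle|\le\|w\|\sqrt{\mathcal E}$. Thus
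$$\langle w,\Delta\rangle\ge\mathcal S/C-\sqrt{J\mathcal S}-\|w\|\sqrt J.$$
If $J/\mathcal S$ is small enough, then $\|w\|^2\le4\mathcal S$ and $\langle w,\Delta\rangle\gtrsim\mathcal S$. Place the threshold midway between the two class means and apply Hoeffding's inequality. ∎

### Appendix A.2. The Dichotomy

For an event $E$ concerning the data and the bin of one feature, let $P_j(E)$ be its probability under $\theta_j$. Put
$$F(E)=\sum_jP_j(E),\qquad W(E)=\sum_j\Delta_jP_j(E),\qquad Q(E)=\sum_j\Delta_j^2P_j(E).$$
We identify bins and values of $t$ with the corresponding events.

Suppose that $W(t)^2>nF(t)$ for some $t$. With respect to the training data and the new observation together, the score $\sum_jI(t_j=t)X_j$ has variance at most $F(t)$ in each class, and its class means differ by $W(t)$. By Chebyshev's inequality, a threshold on this score has risk at most $4/n$.

Until the last paragraph of this appendix, we therefore assume that $W(t)^2\le nF(t)$ for all $t$. Then
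$$S^2:=\sum_tW(t)^2/F(t)\lesssim n^3.$$
Let $E$ not involve batches 4 and 5. By sufficiency, conditional probabilities given $t$ do not depend on $j$. Since $f_1'-f_0'$ is independent of $E$ and has mean $\Delta_j$,
$$W(E)=\sum_tW(t)P(E\mid t),\qquad Q(E)=\sum_tW(t)\,\mathbb E\{I_E(f_1'-f_0')\mid t\}.$$
The Cauchy–Schwarz inequality now gives
$$\max\{|W(E)|,Q(E)\}\le S\sqrt{F(E)\max_tP(E\mid t)}.\tag{A4}$$

Call feature $j$ *remote* from the regular bin $c$ if $\|\theta_j-\bar c\|_\infty>r/8$.

**Lemma A4.**

1. *Every residual bin satisfies $|W|+Q\le\nu\sqrt F$.*
2. *Every regular bin satisfies $\sum_{j\text{ remote}}q_j(c)\Delta_j^2\le\nu\sqrt{F(c)}$.*
3. *Every far bin with $F\ge n^{19}$ satisfies $W^2+Q\lesssim n^{-4}F$.*

**Proof.** Let $E$ be a residual bin, and let $A=\{f\in[7\kappa/8,1-7\kappa/8]^2\}$. Since $f$ is independent of the bin, $F(E\cap A^c)\le\nu F(E)$. On $A$, either $\bar s\in[3\kappa/4,1-3\kappa/4]^2$ or $\|f-\bar s\|_\infty\ge\kappa/8$. Given $t$, both $f$ and $\bar s$ are frequencies in subsamples of size at least $m$, drawn without replacement. Lemma A1(2) and Hoeffding's inequality thus give $P(E\cap A\mid t)\le\nu$. Applying (A4) to $E\cap A$ and $E\cap A^c$ proves (1).

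Now let $E$ be the regular bin $c$, and let $A=\{\|f-\bar c\|_\infty\le r/16\}$. Because $K(c\mid s)\le g^2P(b=c\mid s)$,
$$P(E\cap A^c\mid t)\le g^2P(\|f-\bar b\|_\infty>r/16\mid t)\le\nu.$$
Hence $|W(E\cap A^c)|+Q(E\cap A^c)\le\nu\sqrt{F(c)}$. A remote feature has $P_j(A)\le\nu$, and $A$ is independent of the bin. This proves (2).

If $c$ is far, a feature that is not remote has $|\Delta_j|\ge3r/4$. Therefore
$$F(E\cap A)\le\nu F(c)+2r^{-2}Q(c)\le\nu F(c)+2nS\sqrt{F(c)}.$$
By (A4), $W(c)^2\lesssim\nu F(c)+nS^3\sqrt{F(c)}$. Together with $Q(c)\le S\sqrt{F(c)}$, this proves (3). ∎

### Appendix A.3. The Reference Weights

Call feature $j$ *weak* if $|\Delta_j|\le2r$. Any other feature is remote from every near bin. So, by Lemma A4(2),
$$\sum_{j\text{ not weak}}q_j(c)\le\nu\sqrt{F(c)}\qquad\text{for every near bin }c.\tag{A5}$$
For a near bin, let $w_c^*$ be the unique root of
$$\sum_{j\text{ weak}}q_j(c)\,\delta_j(w)=0,\tag{A6}$$
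or zero if there are no weak features. It lies in the range of the weak $\beta_j$, so $|w_c^*|\lesssim r$.

Let $\mathcal G$ be the partition into nonempty bins, with each small far bin split into singletons. Set $w_j^*=w_c^*$ in a near bin $c$, $w_j^*=\beta_j$ in a small far bin, and $w_j^*=0$ elsewhere. Both $w^*$ and $\hat w$ are constant on groups. Define $\mathcal E$ and $\mathcal S$ as in Lemma A3.

Let $\Omega$ be the event that every regular bin with $F(c)<n^{19}$ is small, and that every other regular bin satisfies
$$|M_c-F(c)|\le F(c)/n,\qquad\Big|\sum_{j\in c}v_j-\sum_jq_j(c)v_j\Big|\le F(c)/n.$$
Chebyshev's inequality gives $P(\Omega^c)\lesssim1/n$. On $\Omega$, large bins have $F\ge n^{19}$ and small bins have $F\le2n^{20}$.

**Lemma A5.** *The weights $w_c^*$ are nondecreasing along each line, and $\mathbb E(\mathcal EI_\Omega)\lesssim L\eta^2$.*

**Proof.** Let $V_c$ be the average of $\delta_j(w_c^*)^2$ over the weak features, with weights $q_j(c)$. Take $V_c=0$ if there are none. For the next bin $c'=c+(-g,g)$ of the line, Lemma A1(3) gives
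$$q_j(c')\propto q_j(c)\,e^{g(\beta_j-w_c^*)},$$
and the exponent is $O(1)$ for weak features. By (A6) and (A3),
$$\sum_{\text{weak}}q_j(c)e^{g(\beta_j-w_c^*)}\delta_j(w_c^*)=\sum_{\text{weak}}q_j(c)\{e^{g(\beta_j-w_c^*)}-1\}\delta_j(w_c^*)\gtrsim gV_c\sum_{\text{weak}}q_j(c).$$
Since $-1/4\le\delta_j'<0$, it follows that $w_{c'}^*-w_c^*\gtrsim gV_c$. This proves monotonicity. By telescoping, and because the last bin of a line has $V_c\lesssim r^2$, the sum of $V_c$ over a line is $O(r^2)$. Hence
$$\sum_{c\text{ near}}V_c\lesssim nr^3=L\eta^2.\tag{A7}$$

Consider any bin, with independent membership indicators $I_j$ of means $q_j$. Put $M=\sum I_j$ and $F=\sum q_j$. For fixed numbers $\delta_j$, and with $0/0=0$, we claim that
$$\mathbb E\,\frac{(\sum I_j\delta_j)^2+\sum I_j\delta_j^2}{M}\lesssim\frac{(\sum q_j\delta_j)^2+\sum q_j\delta_j^2}{1+F}.\tag{A8}$$
The random variable is at most $2\sum I_j\delta_j^2$, which settles the case $F\le1$. For $F>1$, use $\operatorname{Var}\sum I_j\delta_j\le\sum q_j\delta_j^2$ on the event $M\ge F/2$. On its complement, use $P(M<F/2\mid I_j=1)\le P(M<F/2)\le4/F$.

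By (A5) and (A6), the right side of (A8) is at most $V_c+\nu$ for a near bin. By Lemma A4, it is at most $\nu$ for a residual bin, and it is $O(n^{-4})$ for a far bin with $F\ge n^{19}$. The singletons from small far bins contribute zero. Summing over the $O(n^2)$ bins and using (A7) completes the proof. ∎

### Appendix A.4. Approximation by the Space $\mathcal V$

**Lemma A6.** *There is $\tilde W\in\mathcal V$ such that $|\sum_{j\text{ weak}}q_j(c)\Delta_j-\tilde W(c)|\le\nu\sqrt{F(c)}$ for every near bin $c$.*

**Proof.** Write $B_j=B_{\theta_j}$ and $F^\circ=\sum_jB_j$, so that $F^\circ\le4F$ on regular bins. Extend $Z$, $B_j$ and $F^\circ$ to the rectangle $\prod_k[0,n_k+m]$ by the gamma function, and put $\phi_j=B_j/\sqrt{F^\circ}$. Then
$$\log\phi_j=\tfrac12\log Z-\tfrac12\log(F^\circ/Z)+\text{an affine function}.$$
The function $F^\circ/Z$ is a sum of exponentials, so its logarithm is convex. Since $(\log\Gamma)''(x)\ge1/x$, the Hessian of $\log Z$ is at most $-I/(Cn)$. Thus, if $\phi_j$ attains its maximum $\phi_j^*$ over the rectangle at $x_j$, then
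$$\phi_j(x)\le\phi_j^*\exp\{-\|x-x_j\|^2/(Cn)\}.\tag{A9}$$

The gradient of $\log\phi_j$ is $O(L)$. Hence $\phi_j^*\le n^{O(1)}\sum_x\phi_j(x)$, where the sum runs over all integer points of the rectangle. Applying (A4) to the events $\{b=x\}$, we obtain
$$\sum_j\Delta_j^2\phi_j^*\le n^{O(1)}\sum_x\frac{Q(b=x)}{\sqrt{F^\circ(x)}}\le n^{O(1)}.\tag{A10}$$

For a weak feature, let $\vartheta$ be a grid point nearest to $\theta_j$. It satisfies $|\vartheta_1-\vartheta_0|\le3r$. Then $B_j(x)$ is a constant multiple of $B_\vartheta(x)e^y$, where $y$ is linear in $x-x_j$ and $|y|\lesssim\|x-x_j\|/\sqrt n$. Define $\tilde B_j$ by replacing $e^y$ with its Taylor polynomial of degree $d-1$, where $d=\lceil L^2\rceil$. The relative error is at most $e^{2|y|}|y|^d/d!\le e^{5|y|-d}$. By (A9),
$$|B_j-\tilde B_j|\lesssim e^{-L^2}\phi_j^*\sqrt{F^\circ}.\tag{A11}$$
Both $\tilde B_j(c)$ and $c_1\tilde B_j(c)$ belong to $\mathcal V$.

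We now approximate $\sum_{\text{weak}}\gamma_j\Delta_jB_j$ term by term. If $|\Delta_j|>e^{-L^2/2}$, replace $B_j$ by $\tilde B_j$. Since $|\Delta_j|\le e^{L^2/2}\Delta_j^2$, the total error is at most $\nu\sqrt{F^\circ}$ by (A10) and (A11).

If $|\Delta_j|\le e^{-L^2/2}$, write
$$\Delta_jB_j(c)=\Delta_jB_j(c)e^{-\beta_jc_1}+\Delta_j\beta_jc_1B_j(c)+O\{n^2|\Delta_j|^3B_j(c)\}.$$
The first term is $Z(c)$ times a function of $c_0+c_1$, so it lies in $\mathcal V$. In the second, replace $B_j$ by $\tilde B_j$. As $|\Delta_j\beta_j|\lesssim\Delta_j^2$, the total error is again at most $\nu\sqrt{F^\circ}$. The third terms contribute at most $\nu\,Q(b=c)\le\nu\sqrt{F^\circ(c)}$. ∎

### Appendix A.5. Estimation of the Weights and Completion of the Proof

Let $\mathbb E'$ denote expectation given the bins. Let $D$ be the sum of $\Delta_j^2$ over the features that lie in a small far bin and are remote from it, and put
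$$\mathcal A=\mathcal E+D+L\eta^2.$$
Lemmas A4(2) and A5 give $\mathbb E(\mathcal AI_\Omega)\lesssim L\eta^2$.

**Lemma A7.** *On $\Omega$, $\ \mathbb E'\|\hat w-w^*\|^2\lesssim\mathcal A+\eta^2\mathcal S$.*

**Proof.** *Small far bins.* They contain $O(n^{22})$ features. If $|\Delta_j|\ge3r/4$, the indicator in (4) fails with probability at most $\nu$. Hence
$$\mathbb E'(\hat w_j-\beta_j)^2\lesssim1/m\lesssim\eta^2\beta_j^2.$$
Otherwise $j$ is remote, and $\mathbb E'(\hat w_j-\beta_j)^2\lesssim\Delta_j^2+\nu$. Indeed, if $|\Delta_j|\le r/4$ then $\hat w_j\ne0$ with probability at most $\nu$, and if $|\Delta_j|>r/4$ then $1/m\lesssim\Delta_j^2$. These bins therefore contribute $O(D+\nu+\eta^2\mathcal S)$.

*Near bins: bias.* On these bins the squared norm is $\sum_cM_cw_c^2$. We have $U_c\asymp M_c$ and $\mathbb E'(U_c-\sum_{j\in c}v_j)^2\le M_c^2/m$. The mean of $z_c$ over batch 4 is $z_c^\circ=\sum_{j\in c}\Delta_j/U_c$. By (A3),
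$$U_c|z_c^\circ-w_c^*|\le\Big|\sum_{j\in c}\delta_j(w_c^*)\Big|+|w_c^*|\Big(\Big|U_c-\sum_{j\in c}v_j\Big|+CrM_c\Big).$$
Thus $\mathbb E'\|z^\circ-w^*\|^2\lesssim\mathcal E+\eta^2\mathcal S$.

Put $w_c^\dagger=w_c^*$ on small bins and $w_c^\dagger=\tilde W(c)/U_c$ on large bins. By Lemmas A5 and A6, $w^\dagger\in\mathcal K$. For a large bin, (A3) and (A6) give
$$\sum_{\text{weak}}q_j(c)\Delta_j=w_c^*\sum_{\text{weak}}q_j(c)v_j+O\{r|w_c^*|F(c)\}.$$
By Lemma A6, (A5) and the definition of $\Omega$, it follows that
$$\Big|\tilde W(c)-w_c^*\sum_{j\in c}v_j\Big|\lesssim\nu\sqrt{M_c}+r|w_c^*|M_c.$$
Hence $\mathbb E'\|w^\dagger-w^*\|^2\lesssim\nu+\eta^2\mathcal S$.

*Near bins: noise.* Put $\xi=z-z^\circ$ and
$$\Gamma=\sup\{|\langle\xi,w\rangle|:\ w\in\mathcal K,\ \|w\|\le1\}.$$
Given the bins and batch 3, the variables $\sqrt{M_c}\,\xi_c$ are independent, centered and sub-Gaussian with variance proxy $O(1/m)$. The cone $\mathcal K$ is the product of a linear space and one monotone cone for each line. So $\Gamma^2$ is at most the sum of the corresponding squared suprema. The linear space contributes $O(nrL^4/m)$ in expectation.

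For a line, split a monotone unit vector into its positive and negative parts. List one part, feature by feature, as $y_1\ge\dots\ge y_N\ge y_{N+1}=0$, where $N\lesssim n^{21}$. It is a nonnegative combination of normalized indicators of end segments of the line, with total coefficient
$$\sum_i(y_i-y_{i+1})\sqrt i\le\sum_i\frac{y_i}{\sqrt i}\lesssim\sqrt L.$$
There are $O(n)$ end segments, and the expected maximum of their squared inner products with $\xi$ is $O(L/m)$. So each line contributes $O(L^2/m)$. By (A1),
$$\mathbb E'\Gamma^2\lesssim nrL^4/m=L\eta^4.$$

Finally, $\hat w$ is the projection of $z$ onto $\mathcal K$. Therefore
$$\|\hat w-w^\dagger\|^2\le\langle z-w^\dagger,\hat w-w^\dagger\rangle\le\|z^\circ-w^\dagger\|\,\|\hat w-w^\dagger\|+\Gamma(\|\hat w\|+\|w^\dagger\|).$$
This implies $\|\hat w-w^\dagger\|^2\lesssim\|z^\circ-w^\dagger\|^2+\Gamma^2/\eta^2+\eta^2\|w^\dagger\|^2$. The preceding bounds and the triangle inequality prove the lemma. ∎

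Apply Lemma A3 with $w=\hat w$. On $\Omega$ we have $\mathbb E'J\lesssim\mathcal A+\eta^2\mathcal S$. If $\mathcal S\le C_1L$, the first claim of that lemma gives
$$\mathbb E'\rho(\hat w)\le R_{\mathcal G}+C\sqrt{\mathcal A}.$$
If $\mathcal S>C_1L$, the second claim and Markov's inequality give
$$\mathbb E'\rho(\hat w)\le\min\{1,\ 1/n+C(\mathcal A/\mathcal S+\eta^2)\}\lesssim\sqrt{\mathcal A}.$$
By Lemma A1(4) and Jensen's inequality, $\mathbb E\rho(\hat w)\le R^*(\theta)+C\eta\sqrt L$.

In both cases of the dichotomy, the best candidate in Step 3 therefore has expected risk at most $R^*(\theta)+C\eta\sqrt L$. An empirical distribution function based on $m$ observations deviates uniformly by more than $u$ with probability at most $2e^{-2mu^2}$ [22]. A union bound over the $O(n^2)$ scores and the two classes shows that validation adds $O(\sqrt{L/m})=O(\eta\sqrt L)$ to the expected risk. This proves Theorem 1.

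## Appendix B. Proof of Theorem 2

Put $L=\log n$ and $h=Ln^{-1/3}$, and let $\nu$ be as in Appendix A. Since a rule may ignore data, we may give it $m=\lfloor h^{-2}\rfloor$ additional observations per class. We construct a random instance and study it at two sets of sample sizes, $n_k$ for the oracle and $n_k+m$ for the rule. At either set, $P_\vartheta(c)$ denotes the law of the training counts of a feature with parameter $\vartheta$.

### Appendix B.1. A Random Instance

Place *anchors* $\tau$ in $[0.4,0.6]$ at spacing $C_2h$, where $C_2$ is a large constant. Abbreviate $P_{(\tau,\tau)}$ to $P_\tau$. For each anchor, place *sites* $u=(u_0,u_1)$ on a grid of mesh $3L/\sqrt n$ in
$$[\tau-2h,\tau-h]\times[\tau+h,\tau+2h].$$
The total number $N$ of sites satisfies $N\asymp nh/L^2$, so $Nh^2\asymp L$. For a site $u$ with anchor $\tau$, define $\vartheta^u$ by
$$\operatorname{logit}\vartheta^u_k=\tfrac12(\operatorname{logit}u_k+\operatorname{logit}\tau).$$
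Then $\vartheta^u_1-\vartheta^u_0\asymp h$.

Let $M=\exp(C_3nh^2)$ with $C_3$ large. The function $P_{\vartheta^u}^2/P_\tau$ is proportional to $P_u$. Its total mass is the product over $k$ of $1+(\vartheta_k^u-\tau)^2/\{\tau(1-\tau)\}$, raised to the size of class $k$. We can thus choose $e_u\le\sqrt M$ such that
$$\frac{e_u^2P_{\vartheta^u}(c)^2}{MP_\tau(c)}=A_uP_u(c),\tag{A12}$$
with $A_u=1$ at the oracle's sample sizes. At the rule's sample sizes, (A12) holds with $1\le A_u\lesssim1$, because $mh^2\le1$.

Activate each site independently with probability $\alpha=L^{-2/3}$. For each anchor, take a Poisson number of features with mean $M$ and parameter $(\tau,\tau)$. For each active site, take a Poisson number with mean $e_u$ and parameter $\vartheta^u$. These numbers are independent, and the features are listed in uniformly random order. All parameters lie in $[1/3,2/3]$. With probability tending to one, $1\le p\le\exp(n^{1/3}L^3)$.

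### Appendix B.2. Comparison of the Two Risks

Each feature yields a triple $z=(c_0,c_1,x)$, where $x$ is its value in the new observation. The histogram of these triples determines $p$ and is sufficient for the class $y$ of the new observation. Given the active sites, its entries are independent Poisson variables with means
$$\lambda(z)+\sum_{u\text{ active}}\mu_u^y(z),$$
where
$$\lambda(z)=M\sum_\tau P_\tau(c)\,\tau^x(1-\tau)^{1-x},\qquad\mu_u^y(z)=e_uP_{\vartheta^u}(c)\,(\vartheta_y^u)^x(1-\vartheta_y^u)^{1-x}.$$

Let $\mathcal B_u=\{z:\|\bar c-u\|_\infty\le L/\sqrt n\}$. These regions are disjoint. By (A12) and Hoeffding's inequality,
$$\sum_{z\notin\mathcal B_u}\mu_u^y(z)^2/\lambda(z)\le\nu.$$
Two vectors of independent Poisson variables with means $\lambda'$ and $\lambda''$ have Hellinger affinity
$$\exp\Big\{-\tfrac12\sum_z\big(\sqrt{\lambda'(z)}-\sqrt{\lambda''(z)}\big)^2\Big\}.\tag{A13}$$
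Hence restricting each $\mu_u^y$ to $\mathcal B_u$ changes the law of the histogram by at most $\nu$ in total variation, for every active set. We make this restriction from now on.

On $\mathcal B_u$, the anchor $\tau$ of $u$ has $P_\tau(c)\ge\exp(-Cnh^2)$, whereas every other anchor $\tau'$ has $P_{\tau'}(c)\le\exp\{-\kappa n(C_2-3)^2h^2\}$. For large $C_2$ and $C_3$, we therefore have $1\le\lambda(z)\asymp MP_\tau(c)$ on $\mathcal B_u$. In the inner product $\langle\mu,\mu'\rangle=\sum_z\mu\mu'/\lambda$, (A12) gives
$$\|\mu_u^y\|^2\lesssim1,\qquad\|\mu_u^1-\mu_u^0\|^2\asymp h^2.\tag{A14}$$
In particular, $\mu_u^y\lesssim\sqrt\lambda\le\lambda$ on $\mathcal B_u$.

*The oracle.* With probability tending to one, at least $\alpha N/2$ sites are active. By (A13) and (A14), the affinity between the histogram laws for $y=0$ and $y=1$ is then at most
$$\exp(-\alpha Nh^2/C)\le\exp(-L^{1/3}/C').$$
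The likelihood ratio test for the given active set depends only on the histogram, so it is invariant. Consequently, $\mathbb ER^*(\theta)\to0$.

*The rule.* After averaging over the active sites, the regions are still independent, and the entries outside them do not depend on $y$. On $\mathcal B_u$ the law is
$$\Pi_u^y=(1-\alpha)\operatorname{Poi}(\lambda)+\alpha\operatorname{Poi}(\lambda+\mu_u^y).$$
Under $\operatorname{Poi}(\lambda)$, the product of the likelihood ratios of $\operatorname{Poi}(\lambda+\mu)$ and $\operatorname{Poi}(\lambda+\mu')$ has mean $e^{\langle\mu,\mu'\rangle}$. Since $\Pi_u^y\ge(1-\alpha)\operatorname{Poi}(\lambda)$, it follows from (A14) that
$$\begin{aligned}H^2(\Pi_u^0,\Pi_u^1)&\le\frac{\alpha^2}{1-\alpha}\Big(e^{\|\mu_u^0\|^2}+e^{\|\mu_u^1\|^2}-2e^{\langle\mu_u^0,\mu_u^1\rangle}\Big)\\&=\frac{\alpha^2}{1-\alpha}\sum_{i\ge1}\frac{\|(\mu_u^1)^{\otimes i}-(\mu_u^0)^{\otimes i}\|^2}{i!}\lesssim\alpha^2h^2.\end{aligned}$$
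The sum over all sites is $O(\alpha^2Nh^2)=O(L^{-1/3})$. Thus the two laws of the histogram are $o(1)$ apart in total variation, and
$$\mathbb ER(\psi_n,\theta)\ge\min(\pi,1-\pi)-o(1).$$
Subtracting $\mathbb ER^*(\theta)=o(1)$ shows that some instance with $1\le p\le\exp(n^{1/3}L^3)$ has the stated excess risk. This proves Theorem 2.
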